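# Approximate tracking in a diffuse interface model of tumor growth with degenerate proliferation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which evolutions of the tumor fraction $\varphi$ can be approximated in the three-dimensional Cahn–Hilliard tumor model of Hawkins-Daarud et al., with a regular potential, when an unconstrained distributed $L^2$ control acts in the nutrient equation. The proliferation function $P\ge0$ may vanish on large sets, and the tumor feels the control only where $P(\varphi)>0$. No control affects $\varphi$ before the first time $t_*$ at which the source-free Cahn–Hilliard flow enters $\{P>0\}$. We prove that this is the only restriction in $C^0([0,T];H^s(\Omega))$ for $0\le s\le 3/2$. If $t_*<T$, the locally uniform limits of states on $\overline\Omega\times(t_*,T]$ are exactly the continuous functions that solve the source-free equation wherever their values lie in the interior of $\{P=0\}$. In particular, the exponent $3/2$ is sharp if $t_*<T$ and $P$ vanishes on an interval.

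**AMS subject classification:** 93B05, 35K55, 49J20, 92C50.

## 1 Introduction

Fix a bounded and connected open set $\Omega\subset\mathbb R^3$ with smooth boundary and a time $T>0$, and put $Q:=\Omega\times(0,T)$. This paper deals with the following tracking problem.

**(TP)** Find all functions that can be approximated arbitrarily well, in a given norm, by the component $\varphi=\varphi_u$ of the solution to the state system

$$\varphi_t-\Delta\mu=P(\varphi)(\sigma-\mu),\qquad \mu=-\Delta\varphi+F'(\varphi)\quad\text{in }Q,\tag{1.1}$$

$$\sigma_t-\Delta\sigma=-P(\varphi)(\sigma-\mu)+u\quad\text{in }Q,\tag{1.2}$$

$$\partial_{\bf n}\varphi=\partial_{\bf n}\mu=\partial_{\bf n}\sigma=0\ \text{ on }\partial\Omega\times(0,T),\qquad \varphi(0)=\varphi_0,\quad\sigma(0)=\sigma_0,\tag{1.3}$$

as the control $u$ ranges over $L^2(Q)$.

Here $\varphi$ is the tumor fraction, $\mu$ the chemical potential, $\sigma$ the nutrient, $F$ a double-well potential, and $P\ge0$ the proliferation function. The model goes back to [13] and was analyzed in [11].

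Colli, Gilardi, Rocca and Sprekels [8] introduced the control $u$ and minimized

$$\mathcal J(\varphi,u)=\frac{\beta_Q}2\|\varphi-\varphi_Q\|_{L^2(Q)}^2+\frac{\beta_\Omega}2\|\varphi(T)-\varphi_\Omega\|^2_{L^2(\Omega)}+\frac{\beta_u}2\|u\|^2_{L^2(Q)}\tag{1.4}$$

under box constraints. They observed that tracking in $L^\infty$ would be preferable to tracking in $L^2$. Their hypotheses allow $P$ to vanish, as it does for

$$P(r)=\big((1-r^2)^+\big)^2.\tag{1.5}$$

The control then reaches the tumor only through the set $\{P(\varphi)>0\}$, which depends on the solution. One may therefore ask which targets can be approached at all, and whether $L^2$ and $L^\infty$ differ in this respect.

Let $Z$ be the interior of $\{P=0\}$, which we call the *dead range*. Every state solves the source-free Cahn–Hilliard equation where its values lie in $Z$, and one might expect limits of states to do the same. This turns out to be true for uniform limits and false even in the energy norm. More precisely, let $\hat\varphi$ be the source-free solution issuing from $\varphi_0$, and let $t_*$ be the time at which it first enters $\{P>0\}$. Under the hypotheses of [8] we prove the following.

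1. For $0\le s\le3/2$, the closure of the set of states in $C^0([0,T];H^s(\Omega))$ consists of all functions in this space that agree with $\hat\varphi$ on $[0,t_*]$ (Theorem 4.1).
2. If $t_*<T$, a continuous function $\psi$ is a locally uniform limit of states on $\overline\Omega\times(t_*,T]$ if and only if it solves the source-free equation on $\{\psi\in Z\}$. If $\varphi_0$ avoids $Z$ and $P(\varphi_0)\not\equiv0$, this condition and $\psi(0)=\varphi_0$ describe the closure in $C^0(\overline Q)$ (Theorem 4.5).
3. If $t_*<T$ and $Z\neq\emptyset$, the exponent $3/2$ cannot be increased (Corollary 4.6).

Thus, if a single point proliferates initially, every path that is continuous in $H^{3/2}(\Omega)$ and starts at $\varphi_0$ can be tracked in that norm. This includes paths that lie entirely in the dead range after a short time. Our controls are restricted neither in size nor in sign, and we do not estimate their cost.

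Work on the control of this model has concentrated on optimality conditions and long-time behavior; see [8, 4] and, for relaxed versions, [10, 9]. In [7], a feedback inserted directly into a viscous phase equation drives $\varphi$ to a prescribed target.

For the Cahn–Hilliard equation on a torus, Hernández-Santamaría, Majumdar and de Teresa [14] proved global approximate controllability by additive controls with finitely many Fourier modes. They also raised the question of tracking whole trajectories in their setting, which we do not address. Majumdar and Mondal [16] treated bilinear controls on the circle. Their control term degenerates where the state vanishes, and they obtained approximate controllability between states of the same sign. Tracking of the full state for systems with quadratic nonlinearities is studied in [17]. To our knowledge, none of the available results describes the closure of the set of trajectories when the action of the control is switched off on a range of values of the state.

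The main difficulty is to supply a source at places where the target lies in $Z$. We add a thin spike of the form $\varepsilon/|x-\gamma(t)|$ whose rounded tip has values in $\{P>0\}$. The spike is biharmonic away from its tip, so a source supported in the tip can sustain it. By moving the tip rapidly we imitate any distributed source. One spike is small in $H^s$ only for $s<3/2$. To reach $s=3/2$ we use many low spikes, each traveling inside the tip of the preceding one and supplying the source that the latter needs.

Two ingredients are borrowed. The imitation of distributed controls by a rapidly moving point goes back to Khapalov [15] and Castro and Zuazua [3]. The profile $\varepsilon/|x|$ is the capacitary potential familiar from perforated domains [6], and stacking it over many scales parallels the usual proof that points have zero capacity in a critical Sobolev space.

**Plan of the paper.** Section 2 contains the hypotheses and reduces (TP) to a question about a single forced equation. Section 3 carries out the spike construction. The main results are stated and proved in Section 4.

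We write $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and $W:=\{v\in H^2(\Omega):\partial_{\bf n}v=0\}$, and let $A:=-\Delta$ with domain $W$. For $s\geq 0$, let $V_s:=D((1+A)^{s/2})$ with its Hilbert norm, and let $V_{-s}$ be its dual. We use the norms of $V_1$ and $V_2$ on $V$ and $W$. Recall that $V_s\subset H^s(\Omega)$ for $s\ge0$, that $W\subset C^{0,1/2}(\overline\Omega)$, and that

$$Y:=V_{7/4}\subset C^0(\overline\Omega).$$

The symbol $\|\cdot\|_{C(X)}$ denotes the supremum in time of the norm of $X$, and $\|\cdot\|_\infty$ the supremum over all variables. By Agmon's inequality [1] and interpolation,

$$\|v\|_\infty+\|v\|_{V_{3/2}}\le C_\Omega\|v\|_V^{1/2}\|v\|_W^{1/2}\qquad\forall\,v\in W.\tag{1.6}$$

We also need that

$$V_4\text{ is dense in }C^0(\overline\Omega)\text{ and in }H^s(\Omega)\text{ for }0\le s\le 3/2.\tag{1.7}$$

To see this, take $v\in C^\infty(\overline\Omega)$, a smooth extension $g$ of $\partial_{\bf n}v$, and $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta(0)=0$ and $\zeta'(0)=1$. For large $k$, the function $v_k:=v+k^{-1}g\,\zeta(k\operatorname{dist}(\cdot,\partial\Omega))$ lies in $W$. The difference $v_k-v$ is $O(k^{-1})$ uniformly, $O(k^{-1/2})$ in $H^1$, and $O(k^{1/2})$ in $H^2$. Hence it tends to zero weakly in $H^{3/2}$. Mazur's lemma and the density of $V_4$ in $W$ give (1.7).

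Finally, we use the following backward uniqueness theorem [2, 12].

**(BU)** If $w\in H^1(0,\tau;H)\cap L^2(0,\tau;V_4)$ satisfies $\|w_t+A^2w\|_H\le C\|w\|_W$ a.e. and $w(\tau)=0$, then $w\equiv0$.

## 2 Assumptions and preliminary results

We adopt the hypotheses of [8].

**(H1)** $\varphi_0\in W\cap H^3(\Omega)$ and $\sigma_0\in V$.

**(H2)** $P\in C^{1,1}_{\rm loc}(\mathbb R)$ is nonnegative, and $|P'(r)|\le\alpha_1(1+|r|^3)$.

**(H3)** $F=F_0+F_1$ with $F_0,F_1\in C^4(\mathbb R)$, where, for some $\ell\in[2,6)$,

$$|F_1''(r)|\le\alpha_2,\qquad \alpha_3(1+|r|^{\ell-2})\le F_0''(r)\le\alpha_4(1+|r|^{\ell-2}),\qquad F(r)\ge\alpha_5|r|-\alpha_6 .$$

The $\alpha_i$ are positive constants. Put

$$\mathcal X:=H^1(0,T;H)\cap L^2(0,T;V_4)\subset C^0([0,T];W),\qquad \mathcal N:=H^1(0,T;H)\cap L^2(0,T;W).$$

By [8, Thms. 2.1 and 2.2] (see also [4, Prop. 2.2]), for each $u\in L^2(Q)$ the system (1.1)–(1.3) has a solution with $(\varphi_u,\sigma_u)\in\mathcal X\times\mathcal N$. Moreover, $u\mapsto\varphi_u$ is continuous from $L^2(Q)$ into $C^0([0,T];V)$. The case $P\equiv0$ provides the source-free solution $\hat\varphi\in\mathcal X$. We define

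$$\mathcal R:=\{\varphi_u:u\in L^2(Q)\},\qquad G:=\{r\in\mathbb R:P(r)>0\},\qquad Z:=\mathbb R\setminus\overline G,$$

$$t_*:=\inf\{t\in[0,T]:P(\hat\varphi(t))\not\equiv0\},$$

with $t_*:=T$ if the last set is empty.

**Lemma 2.1.** *On every interval $[0,\tau]$, $\tau\le T$, the state system has at most one solution with the regularity of $\mathcal X\times\mathcal N$. Moreover, $\varphi_u=\hat\varphi$ on $[0,t_*]$ for every $u\in L^2(Q)$.*

*Proof.* With $R(\varphi,\sigma):=P(\varphi)(\sigma-A\varphi-F'(\varphi))$, the system reads

$$\varphi_t+A^2\varphi+AF'(\varphi)=R(\varphi,\sigma),\qquad\sigma_t+A\sigma=u-R(\varphi,\sigma).\tag{2.1}$$

The maps $AF':W\to H$ and $R:W\times H\to H$ are of class $C^1$ and Lipschitz on bounded sets. Let $(\varphi,\sigma)$ be the difference of two solutions. Testing its equations by $\varphi+A^2\varphi$ and by $\sigma$, respectively, and using Gronwall's lemma, we get $(\varphi,\sigma)=0$.

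If $t_*>0$, then $\hat\varphi$ and the solution to $\sigma_t+A\sigma=u$, $\sigma(0)=\sigma_0$, solve (2.1) on $[0,t_*]$. This gives the second assertion. ∎

Let $I=[\tau,T]$ with $0\le\tau<T$. The *source* of a function $\psi\in C^0(\overline\Omega\times I)$ is the $V_{-4}$-valued distribution

$$\mathcal E\psi:=\psi_t+A^2\psi+AF'(\psi).$$

We also set

$$(\mathcal Lf)(t):=\int_\tau^te^{-(t-r)A^2}f(r)\,dr .$$

The spectral theorem gives $\|e^{-tA^2}\|_{V_s\to V_{s'}}\le Ct^{-(s'-s)/4}$ for $s\le s'$ and $0<t\le T$. For the pair $(W',Y)$ the exponent is $15/16$, and Hölder's inequality yields

$$\|\mathcal Lf\|_{C(Y)}\le C\|f\|_{L^{17}(I;W')}.\tag{2.2}$$

Likewise, $\mathcal L$ maps $L^\infty(I;W')$ boundedly into $C^0(I;V_{15/8})\cap W^{1,\infty}(I;V_{-4})$. By Ascoli's theorem,

$$\mathcal L:L^\infty(I;W')\to C^0(I;Y)\ \text{ is compact.}\tag{2.3}$$

The next lemma shows that a perturbation which is bounded, but small only in $H$, requires a nonlinear correction that is uniformly small.

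**Lemma 2.2.** *Let $\psi,n_k\in C^0(\overline\Omega\times I)$, where $\sup_k\|n_k\|_\infty<\infty$ and $\|n_k\|_{C(H)}\to0$. For large $k$ there are $w_k\in C^0(I;Y)$ such that $w_k(\tau)=0$, $\|w_k\|_{C(Y)}\to0$, and*

$$\mathcal E(\psi+n_k+w_k)=\mathcal E\psi+(\partial_t+A^2)n_k .$$

*If $n_k$ vanishes on an initial subinterval of $I$, then so does $w_k$.*

*Proof.* Let $\Phi$ be a globally Lipschitz function equal to $F'$ for $|r|\le\|\psi\|_\infty+\sup_k\|n_k\|_\infty+1$. Since $\|Ae^{-tA^2}\|_{H\to H}\le Ct^{-1/2}$, the map

$$w\mapsto-\mathcal LA\big(\Phi(\psi+n_k+w)-\Phi(\psi)\big)$$

is a contraction on $C^0(I;H)$, uniformly in $k$, for the norm $\sup_te^{-\Lambda t}\|w(t)\|_H$ with $\Lambda$ large. Its fixed point satisfies $\|w_k\|_{C(H)}\le C\|n_k\|_{C(H)}$, and (2.2) then gives $\|w_k\|_{C(Y)}\le C\|n_k\|_{C(H)}$. The same bounds hold on initial subintervals. For large $k$ we have $|w_k|\le1$, so $\Phi$ can be replaced by $F'$. ∎

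**Remark 1.** Suppose that $g_k\in L^\infty(I;W')$ and $\|\mathcal Lg_k\|_{C(Y)}\to0$. Taking $n_k=\mathcal Lg_k$, we can add $g_k$ to the source of $\psi$, keep the initial value, and change $\psi$ only by $o(1)$ in $C^0(I;Y)$.

We now eliminate the nutrient.

**Lemma 2.3.** *Let $\psi\in C^0(\overline Q)$ satisfy $\psi(0)=\varphi_0$ and $\mathcal E\psi\in L^2(Q)$. Then $\psi\in\mathcal X$. If $\mathcal E\psi$ vanishes outside a compact set $\mathcal K\subset\overline Q$ with $\psi(\mathcal K)\subset G$, then $\psi$ lies in the closure of $\mathcal R$ in $\mathcal X$.*

*Proof.* We have $\psi_t+A^2\psi\in L^2(0,T;W')$, hence $\psi\in L^2(0,T;W)$. The inequality $\|\nabla v\|_{L^4}^2\le C\|v\|_\infty\|v\|_W$ gives $F'(\psi)\in L^2(0,T;W)$. Thus $\psi_t+A^2\psi\in L^2(Q)$, and $\psi\in\mathcal X$.

Let $g:=\mathcal E\psi/P(\psi)$ on $\mathcal K$ and $g:=0$ elsewhere, and put $\bar\sigma:=A\psi+F'(\psi)+g\in L^2(Q)$. The map

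$$(\varphi,\sigma)\mapsto\big(\mathcal E\varphi-R(\varphi,\sigma),\ \varphi(0)-\varphi_0\big)$$

is of class $C^1$ from $\mathcal X\times L^2(Q)$ into $L^2(Q)\times W$ and vanishes at $(\psi,\bar\sigma)$. Its derivative with respect to $\varphi$ at this point has the form $v\mapsto(v_t+A^2v+B(t)v,\,v(0))$, where

$$\|B(t)v\|_H\le C(1+\|g(t)\|_H)\|v\|_W .$$

Testing by $v+A^2v$ and using Gronwall's lemma gives an a priori estimate in $\mathcal X$, which is uniform when $B$ is replaced by $rB$, $0\le r\le1$. By the method of continuity, the derivative is an isomorphism.

Choose $\sigma_k\in e^{-tA}\sigma_0+C_c^\infty(Q)\subset\mathcal N$ with $\sigma_k\to\bar\sigma$ in $L^2(Q)$. The implicit function theorem yields $\varphi_k\to\psi$ in $\mathcal X$ with $\varphi_k(0)=\varphi_0$ and $\mathcal E\varphi_k=R(\varphi_k,\sigma_k)$. Set

$$u_k:=\partial_t\sigma_k+A\sigma_k+R(\varphi_k,\sigma_k)\in L^2(Q).$$

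By Lemma 2.1, $\varphi_k=\varphi_{u_k}$. ∎

## 3 Concentration of the source term

In this section $I=[0,T]$. Our aim is to modify a given function until Lemma 2.3 applies to it.

A *tube* is a subset of $\Omega\times[0,T]$ of the form

$$\mathcal T=\{(\gamma_0(t)+y,t):\ y\in\omega,\ t^-\le t\le t^+\},$$

where $t^-<t^+$, the curve $\gamma_0$ is smooth, and $\omega\subset\mathbb R^3$ is nonempty, open and connected. It is a *cylinder* if $\gamma_0=0$. A *base point* of $\mathcal T$ is any point $(x^-,t^-)\in\mathcal T$.

We denote by $\delta_x\in W'$ the Dirac mass at $x$, and by $\pi_\varepsilon$ the indicator function of the ball $B_\varepsilon=B_\varepsilon(0)$ divided by its volume. Since $W\subset C^{0,1/2}(\overline\Omega)$,

$$\|\delta_x-\delta_y\|_{W'}\le C|x-y|^{1/2},\qquad\|\pi_\varepsilon(\cdot-x)-\delta_x\|_{W'}\le C\varepsilon^{1/2}\ \text{ if }B_\varepsilon(x)\subset\Omega.\tag{3.1}$$

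**Lemma 3.1.** *Let $f\in L^\infty(0,T;H)$ vanish outside a tube $\mathcal T$ with base point $(x^-,t^-)$, and let $\lambda>0$. There are a smooth curve $\gamma:[t^-,t^+]\to\Omega$, with graph in $\mathcal T$ and $\gamma(t^-)=x^-$, and a function $a\in L^\infty(0,T)$, vanishing outside $[t^-,t^+]$, such that*

$$\|\mathcal L(f-a\,\delta_\gamma)\|_{C(Y)}<\lambda .$$

*Proof.* By (2.2) we may assume that $(y,t)\mapsto f(\gamma_0(t)+y,t)$ is continuous with compact support in $\omega\times[t^-,t^+]$. Split the projection of this support onto $\omega$ into finitely many Borel sets of small diameter. Choose a point $y_j$ in the $j$-th set, and let $a_j(t)$ be the integral of $f(\gamma_0(t)+\cdot,t)$ over it. By (3.1) and (2.2), it suffices to treat

$$\tilde f(t)=\sum_{j=1}^ma_j(t)\,\delta_{\gamma_0(t)+y_j}$$

in place of $f$.

Take disjoint closed intervals $J_1,\dots,J_m\subset(0,1)$ of length $1/(2m)$. As $\omega$ is connected, there is a smooth $1$-periodic path $y:\mathbb R\to\omega$ with $y(0)=x^--\gamma_0(t^-)$ and $y=y_j$ on $J_j$. Define

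$$\gamma^k(t):=\gamma_0(t)+y(k(t-t^-)),\qquad a^k(t):=2m\sum_ja_j(t)\,\mathbf 1_{J_j+\mathbb Z}(k(t-t^-)).$$

Then

$$a^k\delta_{\gamma^k}=\sum_j2m\,\mathbf 1_{J_j+\mathbb Z}(k(t-t^-))\,a_j\,\delta_{\gamma_0+y_j}.$$

This sequence is bounded in $L^\infty(0,T;W')$ and converges to $\tilde f$ weakly in $L^{17}(0,T;W')$. By (2.2) and (2.3), its image under $\mathcal L$ converges strongly in $C^0([0,T];Y)$. ∎

The central step moves a source into a thinner tube and, at the same time, brings the values on that tube closer to the value at the base point.

**Lemma 3.2.** *There is a constant $\kappa$, depending only on $\Omega$, with the following property. Let $\psi\in C^0(\overline Q)$, and let $f\in L^\infty(0,T;H)$ vanish outside a tube $\mathcal T$ with base point $(x^-,t^-)$. Put $c:=\psi(x^-,t^-)$, let $d>0$ satisfy $|\psi-c|\le d$ on $\mathcal T$, and let $0<\theta\le1/2$.*

*Then there are $e_k\in C^0([0,T];Y)$ vanishing for $t\le t^-$, tubes $\mathcal T_k$ with the same base point and $\overline{\mathcal T_k}\subset\mathcal T$, and $f_k\in L^\infty(0,T;H)$ vanishing outside $\mathcal T_k$, such that:*

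- *(a) $\mathcal E(\psi+e_k)=\mathcal E\psi-f+f_k$;*
- *(b) $|\psi+e_k-c|\le(1-\theta/2)\,d$ on $\mathcal T_k$;*
- *(c) $\|e_k\|_\infty\le\kappa\theta d$ and $\|e_k\|_{C(V_{3/2})}\le\kappa\theta d$;*
- *(d) $e_k\to0$ in $C^0([0,T];V)$, and uniformly on every set at positive distance from $\mathcal T$.*

*Proof.* Fix once and for all a function $U\in C^\infty(\mathbb R^3)$ with

$$U(y)=1/|y|\ \text{ for }|y|\ge1,\qquad1\le U(y)\le2\ \text{ for }|y|\le1 .$$

Then $\Delta^2U$ vanishes outside $B_1$, and $\nabla U,\Delta U\in L^2(\mathbb R^3)$.

Let $k\in\mathbb N$ be fixed until the last step, and take $\gamma$ and $a$ from Lemma 3.1 with $\lambda=1/k$. Since $\psi(\gamma(t^-),t^-)=c$, there is $b\in C^1([t^-,t^+])$ with

$$b(t^-)=0,\qquad|b|\le\theta d,\qquad\big|b(t)+\theta\big(\psi(\gamma(t),t)-c\big)\big|\le1/k.\tag{3.2}$$

Choose $\rho>0$ with $B_{3\rho}(\gamma(t))\times\{t\}\subset\mathcal T$ for all $t\in[t^-,t^+]$, and $\chi\in C_c^\infty(B_\rho)$ with $\chi=1$ on $B_{\rho/2}$. Below, $0<\varepsilon<\rho/2$, and the constants in the $O$-terms may depend on $k$.

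**First step: the spike.** Let

$$N_\varepsilon(x):=\chi(x)U(x/\varepsilon)=U(x/\varepsilon)+\varepsilon\,\frac{\chi(x)-1}{|x|}.$$

By scaling, and since $U(y)\le2/|y|$,

$$\|N_\varepsilon\|_{L^2}=O(\varepsilon),\qquad\|\nabla N_\varepsilon\|_{L^2}=\varepsilon^{1/2}\|\nabla U\|_{L^2}+O(\varepsilon),\qquad\|\Delta N_\varepsilon\|_{L^2}=\varepsilon^{-1/2}\|\Delta U\|_{L^2}+O(\varepsilon).\tag{3.3}$$

Define $n_\varepsilon\in C^0([0,T];W)$ by

$$n_\varepsilon(t):=\begin{cases}0,&t\le t^-,\\ b(t)\,N_\varepsilon(\cdot-\gamma(t)),&t^-\le t\le t^+,\\ e^{-(t-t^+)A^2}n_\varepsilon(t^+),&t\ge t^+.\end{cases}$$

The semigroup is contractive in $V$ and in $W$. Hence (3.3) gives $\|n_\varepsilon\|_{C(V)}=O(\varepsilon^{1/2})$. Put

$$\kappa:=2+C_\Omega\|\nabla U\|_{L^2}^{1/2}\|\Delta U\|_{L^2}^{1/2}.$$

By (1.6) and (3.3), for small $\varepsilon$,

$$\|n_\varepsilon\|_\infty\le(\kappa-1)\theta d,\qquad\|n_\varepsilon\|_{C(V_{3/2})}\le(\kappa-1)\theta d.\tag{3.4}$$

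**Second step: localization.** We claim that, as $\varepsilon\to0$,

$$n_\varepsilon\to0\quad\text{uniformly on }\{\operatorname{dist}(\cdot,\mathcal T)\ge1/k\}.\tag{3.5}$$

For $t\le t^+$, the function $n_\varepsilon$ vanishes outside $\mathcal T$. For $t\ge t^++1/k$, it tends to zero in $Y$, uniformly in $t$, by the smoothing property of the semigroup.

For the remaining times, take a smooth $\xi$ equal to $0$ on $B_\rho(\gamma(t^+))$ and to $1$ outside $B_{2\rho}(\gamma(t^+))$. Then $\xi n_\varepsilon(t^+)=0$, and

$$(\partial_t+A^2)(\xi n_\varepsilon)=[\Delta^2,\xi]\,n_\varepsilon\quad\text{for }t>t^+ .$$

The commutator has order three and smooth coefficients with compact support in $\Omega$, so it is bounded from $V$ into $W'$. By (2.2), $\xi n_\varepsilon\to0$ in $C^0([t^+,T];Y)$. Points with $t^+\le t<t^++1/k$ and $\xi(x)\neq1$ have distance less than $1/k$ from $\mathcal T$. This proves (3.5).

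**Third step: the new source.** We have $(\partial_t+A^2)n_\varepsilon=g_\varepsilon+r_\varepsilon$. Both terms vanish for $t\notin[t^-,t^+]$, and on this interval

$$g_\varepsilon=b\,\varepsilon^{-4}(\Delta^2U)\Big(\frac{\cdot-\gamma}\varepsilon\Big),\qquad r_\varepsilon=\Big(b'N_\varepsilon-b\,\gamma'\cdot\nabla N_\varepsilon+\varepsilon b\,\Delta^2\frac{\chi-1}{|x|}\Big)(\cdot-\gamma).$$

By (3.3), $r_\varepsilon=O(\varepsilon^{1/2})$ in $L^\infty(0,T;H)$. Set

$$f^\varepsilon:=a\,\pi_\varepsilon(\cdot-\gamma)+g_\varepsilon,\qquad y_\varepsilon:=\mathcal L\big(a\,\pi_\varepsilon(\cdot-\gamma)-f-r_\varepsilon\big).$$

The function $f^\varepsilon$ is bounded and vanishes outside the tube

$$\mathcal T^\varepsilon:=\{(x,t):|x-\gamma(t)|<\varepsilon,\ t^-\le t\le t^+\}.$$

By the choice of $a$ and $\gamma$, (3.1) and (2.2), for small $\varepsilon$ we have

$$(\partial_t+A^2)(n_\varepsilon+y_\varepsilon)=f^\varepsilon-f,\qquad\|y_\varepsilon\|_{C(Y)}<1/k.\tag{3.6}$$

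**Fourth step: the values on the new tube.** Let $(x,t)\in\mathcal T^\varepsilon$, and write $\bar U:=U((x-\gamma(t))/\varepsilon)\in[1,2]$ and $\bar\psi:=\psi(\gamma(t),t)$. Then

$$\psi+n_\varepsilon-c=(\psi-\bar\psi)+(1-\theta\bar U)(\bar\psi-c)+\bar U\big(b+\theta(\bar\psi-c)\big).$$

Since $0\le1-\theta\bar U\le1-\theta$, the uniform continuity of $\psi$ and (3.2) give, for small $\varepsilon$,

$$|\psi+n_\varepsilon-c|\le(1-\theta)d+3/k\quad\text{on }\mathcal T^\varepsilon.\tag{3.7}$$

**Conclusion of the proof.** For each $k$, choose $\varepsilon=\varepsilon_k$ so that (3.4), (3.6) and (3.7) hold, $\|n_\varepsilon\|_{C(V)}\le1/k$, and $|n_\varepsilon|\le1/k$ on the set in (3.5). Lemma 2.2 applies to the resulting sequence $n_{\varepsilon_k}+y_{\varepsilon_k}$ and provides corrections $w_k\to0$ in $C^0([0,T];Y)$. Put

$$e_k:=n_{\varepsilon_k}+y_{\varepsilon_k}+w_k,\qquad f_k:=f^{\varepsilon_k},\qquad\mathcal T_k:=\mathcal T^{\varepsilon_k}.$$

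After finitely many indices are discarded, (a)–(d) hold. ∎

We now iterate. The successive spikes are almost orthogonal in $V_{3/2}$, so their norms add up in square.

**Lemma 3.3.** *Let $\psi,f,\mathcal T,c,d$ be as in Lemma 3.2, assume that $c\in G$, and let $\lambda>0$. There are $e\in C^0([0,T];Y)$ with $e(0)=0$, a compact set $\mathcal K\subset\mathcal T$, and $f'\in L^\infty(0,T;H)$ vanishing outside $\mathcal K$, such that*

$$\mathcal E(\psi+e)=\mathcal E\psi-f+f',\qquad(\psi+e)(\mathcal K)\subset G,$$

$$\|e\|_{C(V_{3/2})}\le\lambda,\qquad\|e\|_\infty\le2\kappa d,\qquad|e|\le\lambda\ \text{ on }\{\operatorname{dist}(\cdot,\mathcal T)\ge\lambda\}.$$

*Proof.* Choose $\theta\in(0,1/2]$ with $4\kappa^2d^2\theta\le\lambda^2$, and put $d_j:=(1-\theta/2)^jd$. Fix $N\ge1$ with $[c-d_N,c+d_N]\subset G$.

For $j=0,\dots,N-1$, apply Lemma 3.2 with the bound $d_j$ to the function, source term and tube produced by the previous step. This is possible by (b), and because the value at the base point remains $c$.

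Let $D_j\in C^0([0,T];Y)$ be the sum of the increments chosen before step $j$, and let $e_k$ be the sequence obtained at step $j$. By (c) and (d),

$$|(D_j(t),e_k(t))_{V_{3/2}}|\le\|D_j(t)\|_{V_{7/4}}\|e_k(t)\|_{V_{5/4}}\le\|D_j\|_{C(Y)}\|e_k\|_{C(V)}^{1/2}\|e_k\|_{C(V_{3/2})}^{1/2}\to0 .$$

Choose $k$ so large that the right-hand side is at most $\lambda^2/(4N)$ and $|e_k|\le\lambda/N$ on $\{\operatorname{dist}(\cdot,\mathcal T)\ge\lambda\}$. Set $D_{j+1}:=D_j+e_k$.

Since $\sum_j\theta d_j\le2d$, the function $e:=D_N$ satisfies $\|e\|_\infty\le2\kappa d$ and

$$\|e(t)\|_{V_{3/2}}^2\le\sum_{j<N}\kappa^2\theta^2d_j^2+\frac{\lambda^2}2\le2\kappa^2d^2\theta+\frac{\lambda^2}2\le\lambda^2 .$$

Take for $\mathcal K$ the closure of the last tube, and for $f'$ the last source term. ∎

**Theorem 3.4.** *Assume* (H1)–(H3). *Let $\psi\in C^0(\overline Q)$ satisfy $\psi(0)=\varphi_0$, and let $\mathcal E\psi\in L^\infty(0,T;H)$ vanish outside the union of finitely many cylinders $\mathcal C_1,\dots,\mathcal C_m$. Suppose that each $\mathcal C_j$ has a base point at which $\psi$ takes a value in $G$, and let $d_j>\operatorname{osc}_{\mathcal C_j}\psi$. Then for every $\lambda>0$ there is $u\in L^2(Q)$ such that*

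$$\|\varphi_u-\psi\|_{C(V_{3/2})}\le\lambda,\tag{3.8}$$

$$|\varphi_u-\psi|(x,t)\le\lambda+2\kappa\max\{d_j:\operatorname{dist}((x,t),\mathcal C_j)<\lambda\}\quad\text{on }\overline Q,\tag{3.9}$$

*where $\max\emptyset:=0$.*

*Proof.* **First step: disjoint tubes.** Write $\mathcal E\psi=\sum_jf_j$, where $f_j\in L^\infty(0,T;H)$ vanishes outside $\mathcal C_j$. Lemma 3.1 replaces each $f_j$ by some $a_j\delta_{\gamma_j}$, where $\gamma_j$ starts at the given base point.

The difference of two smooth curves traces a null set in $\mathbb R^3$. We can therefore translate the curves, one after another, by arbitrarily small vectors so that their graphs become pairwise disjoint and remain in the respective cylinders. Next, replace $\delta_{\gamma_j}$ by $\pi_\varepsilon(\cdot-\gamma_j)$. For small $\varepsilon$, the new source terms vanish outside tubes $\mathcal T_j\subset\mathcal C_j$ with pairwise disjoint closures.

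By (3.1) and Remark 1, the sum of the new terms is the source of a function $\psi_0$ with $\psi_0(0)=\varphi_0$. If all approximations are fine enough, then:

- $\psi_0-\psi$ is at most $\lambda':=\lambda/(m+2)$, both uniformly and in $C^0([0,T];V_{3/2})$;
- $\operatorname{osc}_{\mathcal T_j}\psi_0<d_j$ for every $j$;
- every $\mathcal T_j$ has a base point at which $\psi_0\in G$.

**Second step: the spikes.** For $j=1,\dots,m$, apply Lemma 3.3 to $\psi_{j-1}$, the tube $\mathcal T_j$, the source term carried by it, and the bound $d_j$. This produces a function $\psi_j$ and a compact set $\mathcal K_j\subset\mathcal T_j$.

At step $j$, take the tolerance smaller than $\lambda'$ and smaller than half the distance between any two tubes. Take it also so small that the following open conditions persist on the other tubes. For $i<j$, the values on $\mathcal K_i$ lie in $G$. For $i>j$, the value at the base point lies in $G$ and the oscillation on $\mathcal T_i$ is less than $d_i$.

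**Conclusion of the proof.** The source of $\psi_m$ vanishes outside $\bigcup_j\mathcal K_j$, and $\psi_m\in G$ on this compact set. By Lemma 2.3, some $\varphi_u$ is within $\lambda'$ of $\psi_m$ in both norms. Adding the errors gives (3.8).

At a given point, at most one increment $\psi_j-\psi_{j-1}$ exceeds $\lambda'$ in modulus. If it does, the point has distance less than $\lambda$ from $\mathcal C_j$, and the increment is at most $2\kappa d_j$. This gives (3.9). ∎

## 4 The tracking problem

**Tracking in Sobolev norms.** Our first main result solves (TP) up to and including the critical exponent.

**Theorem 4.1.** *Assume* (H1)–(H3), *and let $0\le s\le3/2$. The closure of $\mathcal R$ in $C^0([0,T];H^s(\Omega))$ is*

$$\{\psi\in C^0([0,T];H^s(\Omega)):\ \psi=\hat\varphi\ \text{ on }[0,t_*]\}.$$

*Proof.* This set is closed, and it contains $\mathcal R$ by Lemma 2.1. Nothing more is needed if $t_*=T$.

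Let $t_*<T$, and let $\psi=\hat\varphi+v$ belong to the set. By (1.7) and piecewise linear interpolation in time, we may assume that $v\in W^{1,\infty}(0,T;V_4)$ and that $v=0$ on $[0,t']$ for some $t'\in(t_*,T)$. By the definition of $t_*$, there is $(x_1,t_1)\in\Omega\times[t_*,t')$ with $\psi(x_1,t_1)=\hat\varphi(x_1,t_1)\in G$. The source

$$\mathcal E\psi=v_t+A^2v+A\big(F'(\hat\varphi+v)-F'(\hat\varphi)\big)\tag{4.1}$$

belongs to $L^\infty(0,T;H)$ and vanishes for $t<t_1$. Theorem 3.4 with the single cylinder $\Omega\times[t_1,T]$ gives the assertion. ∎

**Corollary 4.2.** *Assume* (H1)–(H3) *and $t_*<T$.*

*(i) The final states $\varphi_u(T)$, $u\in L^2(Q)$, are dense in $C^0(\overline\Omega)$.*

*(ii) Let $\varphi_Q\in L^2(Q)$, $\varphi_\Omega\in H$ and $\beta_Q,\beta_\Omega\ge0$. As $\beta_u\searrow0$ and $M\to\infty$,*

$$\inf_{|u|\le M}\mathcal J(\varphi_u,u)\ \longrightarrow\ \frac{\beta_Q}2\int_0^{t_*}\!\!\int_\Omega|\hat\varphi-\varphi_Q|^2\,dx\,dt .$$

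*Proof.* (i) By (1.7), it suffices to approximate $\hat\varphi(T)+v$ with $v\in V_4$. Take $(x_1,t_1)\in\Omega\times[0,T)$ with $\hat\varphi(x_1,t_1)\in G$, and let

$$\psi(t):=\hat\varphi(t)+\frac{(t-t_1)^+}{T-t_1}\,v .$$

By (4.1), (2.2) and Remark 1, deleting the source on $(T-h,T)$ changes $\psi$ uniformly by $o(1)$ as $h\to0$. Apply Theorem 3.4 to the modified function, with the cylinder $\Omega\times[t_1,T-h]$ and $\lambda<h$. At $t=T$, the maximum in (3.9) is zero.

(ii) The lower bound follows from Lemma 2.1. For the upper bound, choose $\psi\in C^0([0,T];H)$ that equals $\hat\varphi$ on $[0,t_*]$, satisfies $\psi(T)=\varphi_\Omega$, and is close to $\varphi_Q$ in $L^2(t_*,T;H)$. Theorem 4.1 provides a state close to $\psi$ in $C^0([0,T];H)$. By the continuity of $u\mapsto\varphi_u$, its control can be taken bounded. Keep this control fixed while $\beta_u\searrow0$ and $M\to\infty$. ∎

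**Remark 2.** The fourth order of the equation is essential. Consider $\varphi_t-\Delta\varphi+F'(\varphi)=P(\varphi)g$ with Neumann conditions, bounded $g$, $F'(\pm1)=0$, and $P$ as in (1.5). By the comparison principle, solutions that start in $[-1,1]$ remain there. For (1.1)–(1.3) with the same $P$, Theorem 4.1 imposes no restriction on the values of the target once $P(\varphi_0)\not\equiv0$.

**Tracking in the uniform norm.** We call $\psi\in C^0(\overline\Omega\times(\tau,T])$ *free in the dead range on $(\tau,T)$* if

$$\langle\mathcal E\psi,v\rangle=\int_\tau^T\!\!\int_\Omega\big(\psi\,(-v_t+\Delta^2v)-F'(\psi)\Delta v\big)\,dx\,dt=0\tag{4.2}$$

for every $v\in C_c^\infty((\tau,T);V_4)$ whose support in $\overline\Omega\times(\tau,T)$ is contained in $\{\psi\in Z\}$. This is the weak form of the source-free equation on $\{\psi\in Z\}$, including the boundary conditions.

Two preparations are needed. The first creates proliferating points where $\psi$ merely touches $\overline G$.

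**Lemma 4.3.** *Let $I=[\tau,T]$ and $\psi\in C^0(\overline\Omega\times I)$. Let $(x_j,t_j)$, $1\le j\le m$, be points of $\overline\Omega\times(\tau,T]$ at which $\psi\in\overline G$. For every $\eta>0$ there is $\psi_1\in C^0(\overline\Omega\times I)$ with $\mathcal E\psi_1=\mathcal E\psi$, $\|\psi_1-\psi\|_\infty\le\eta$, and $\psi_1(x_j,t_j)\in G$ for all $j$.*

*Proof.* We may assume that the points are distinct. For $y\in Y$, consider the equation

$$w=e^{-(t-\tau)A^2}y-\mathcal LA\big(F'(\psi+w)-F'(\psi)\big)\quad\text{in }C^0(I;Y).$$

Its linearization in $w$ is a Volterra equation with a weakly singular kernel, and hence uniquely solvable. The implicit function theorem gives a $C^1$ solution map $y\mapsto w[y]$ near $0$, with $w[0]=0$ and $\mathcal E(\psi+w[y])=\mathcal E\psi$. Its derivative at $0$ is $y\mapsto S(\cdot,\tau)y$, where $S$ is the evolution operator in $H$ of

$$v_t+A^2v+A(F''(\psi)v)=0 .$$

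It suffices to prove that

$$Y\ni y\mapsto\big((S(t_j,\tau)y)(x_j)\big)_j\in\mathbb R^m\quad\text{is onto.}\tag{4.3}$$

Indeed, the vectors $\big((\psi+w[y])(x_j,t_j)\big)_j$, with $y$ in any neighborhood of $0$, then fill a neighborhood of a point of $\overline G^{\,m}$. Such a neighborhood meets $G^m$.

**First step: $S(t,\tau)Y$ is dense in $Y$ for $t>\tau$.** Let $p_1\in H$ be orthogonal to $S(t,\tau)Y$, and let $p$ be the variational solution to

$$-p_t+A^2p+F''(\psi)Ap=0\ \text{ on }(\tau,t),\qquad p(t)=p_1 .$$

By duality, $p(\tau)=0$. The solution is strong on $[\tau,t']$ for every $t'<t$. Hence (BU), with time reversed, gives $p=0$ on $[\tau,t)$, and $p_1=0$ by continuity. So $S(t,\tau)Y$ is dense in $H$.

By Duhamel's formula, for $\tau<t'<t$,

$$\|S(t,t')y-e^{-(t-t')A^2}y\|_Y\le C(t-t')^{1/16}\|y\|_H .$$

Thus $S(t,t')$ is bounded from $H$ into $Y$, and $S(t,t')y\to y$ in $Y$ as $t'\nearrow t$, for each $y\in Y$. The closure of $S(t,\tau)Y=S(t,t')S(t',\tau)Y$ in $Y$ therefore contains every $S(t,t')H$, and hence all of $Y$.

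**Second step: proof of (4.3).** Suppose that $\sum_j\nu_j(S(t_j,\tau)y)(x_j)=0$ for all $y\in Y$, with $\nu\neq0$. Omit the indices with $\nu_j=0$, and let $t$ be the least remaining $t_j$. By the first step,

$$\sum_{t_j=t}\nu_j\,z(x_j)=-\sum_{t_j>t}\nu_j\,(S(t_j,t)z)(x_j)\qquad\forall\,z\in Y .$$

The right-hand side is bounded by $C\|z\|_H$. By (1.7), the same bound holds for the left-hand side for all $z\in C^0(\overline\Omega)$. This is impossible for a nontrivial combination of distinct Dirac masses. ∎

The second preparation is a mollifier that respects both supports and boundary conditions. Its construction from the wave group is the device of Cheeger, Gromov and Taylor [5].

**Lemma 4.4.** *There are self-adjoint operators $M_h$ on $H$, $0<h<1$, which commute with $A$, map $H$ boundedly into every $V_s$, and enlarge supports by at most $h$. They are uniformly bounded on $C^0(\overline\Omega)$, and $M_hv\to v$ uniformly as $h\to0$ for each $v\in C^0(\overline\Omega)$.*

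*Proof.* Take an even $\zeta\in C_c^\infty(-1,1)$ with integral $1$, and set

$$M_h:=\int\zeta(r)\cos(hrA^{1/2})\,dr .$$

The support property follows from the finite propagation speed of the Neumann wave equation. Since $M_h$ is a Schwartz function of $hA^{1/2}$, we have $\|M_hv\|_{V_s}\le C_sh^{-s}\|v\|_H$ for $s\ge0$. Then (1.6) gives $\|M_hv\|_\infty\le Ch^{-3/2}\|v\|_H$.

The value $(M_hv)(x)$ is unchanged if $v$ is replaced by $v\mathbf 1_{B_{2h}(x)}$. Therefore $|(M_hv)(x)|\le C\|v\|_\infty$. Finally, $M_hv\to v$ in $W$ for $v\in W$, and (1.7) completes the proof. ∎

We can now prove the second main result.

**Theorem 4.5.** *Assume* (H1)–(H3) *and $t_*<T$.*

*(i) Let $\psi\in C^0(\overline\Omega\times(t_*,T])$. There is a sequence in $\mathcal R$ converging to $\psi$ uniformly on $\overline\Omega\times[t_0,T]$ for every $t_0\in(t_*,T)$ if and only if $\psi$ is free in the dead range on $(t_*,T)$.*

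*(ii) Suppose that $\varphi_0(\overline\Omega)\subset\overline G$ and $P(\varphi_0)\not\equiv0$. Then the closure of $\mathcal R$ in $C^0(\overline Q)$ consists of those $\psi\in C^0(\overline Q)$ that satisfy $\psi(0)=\varphi_0$ and are free in the dead range on $(0,T)$.*

*Proof.* We begin with necessity. Let $\varphi_{u_k}\to\psi$ in the stated sense, and let $v$ be a test function as in (4.2). The set $\psi(\operatorname{supp}v)$ is a compact subset of the open set $Z$. Hence $P(\varphi_{u_k})=0$ on $\operatorname{supp}v$ for large $k$. Thus $\langle\mathcal E\varphi_{u_k},v\rangle=0$, and (4.2) follows in the limit.

For sufficiency in (i), fix $\eta>0$ and $t_0\in(t_*,T)$. Choose $(x_*,t_\sharp)\in\Omega\times[t_*,t_0)$ with $\hat\varphi(x_*,t_\sharp)\in G$, and then times

$$t_\sharp<\tau<\tau'<\tau''<t_0\qquad\text{with }\hat\varphi(\tau)\in V_4 .$$

The last condition holds for almost every $\tau$. In the first three steps we work on $I=[\tau,T]$.

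**First step: a covering.** Let

$$K:=\{(x,t)\in\overline\Omega\times[\tau',T]:\psi(x,t)\in\overline G\},\qquad K_h:=\big(K+\overline B_h\times[h,2h]\big)\cap Q .$$

Take $\rho>0$ such that $\psi$ varies by at most $\eta$ between points of $\overline\Omega\times I$ that are within $\rho$ in space and $2\rho$ in time. Since $\partial\Omega$ is smooth, we can cover $\overline\Omega$ by finitely many closed balls $E_i$, each contained in an open set $O_i$ of diameter at most $\rho$ for which $O_i\cap\Omega$ is connected. Divide $[\tau',T]$ into intervals $[r_l,r_{l+1}]$ of length at most $\rho$.

In each nonempty set $K\cap(E_i\times[r_l,r_{l+1}])$, pick a point $(x_j,t_j)$ of least time. Discard it if $t_j=T$, and otherwise put

$$\mathcal C_j:=(O_i\cap\Omega)\times\big[t_j,\min\{T,r_{l+1}+\rho\}\big].$$

Then

$$\operatorname{osc}_{\mathcal C_j}\psi\le\eta,\qquad K_h\subset\bigcup_j\mathcal C_j\quad\text{for all small }h>0.\tag{4.4}$$

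The points $(x_j,t_j)$ do not depend on $h$. This is the reason for shifting $K$ forward in time.

**Second step: base points.** Lemma 4.3 gives $\psi_1$ with $\mathcal E\psi_1=\mathcal E\psi$, $|\psi_1-\psi|\le\eta$, and $\psi_1(x_j,t_j)\in G$. By continuity, each $\mathcal C_j$ has a base point at which $\psi_1\in G$, even if $x_j\in\partial\Omega$.

**Third step: regularization of the source.** The function $z:=\psi_1+\mathcal LAF'(\psi_1)$ is continuous on $\overline\Omega\times I$, and $(\partial_t+A^2)z=\mathcal E\psi$. Extend it by $z(t):=z(\tau)$ for $t<\tau$. Take a nonnegative $\zeta\in C_c^\infty(1,2)$ with integral $1$, and put

$$z_h(t):=M_h\int\zeta(r)\,z(t-hr)\,dr,\qquad f_h:=(\partial_t+A^2)z_h\in C^0(I;H).$$

By Lemma 4.4, $z_h\to z$ uniformly on $\overline\Omega\times I$.

Let $2h<\tau''-\tau'$, and let $v$ be smooth with compact support in the open set $(\Omega\times(\tau'',T))\setminus K_h$. Then

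$$\int_\tau^T\!\!\int_\Omega f_hv\,dx\,dt=\langle\mathcal E\psi,v_h\rangle,\qquad\text{where }v_h(t):=M_h\int\zeta(r)\,v(t+hr)\,dr .$$

Here $v_h\in C_c^\infty((\tau',T);V_4)$, and its support misses $K$ by the definition of $K_h$. So $\psi\in Z$ on this support, and the right-hand side vanishes by (4.2). In view of (4.4), for small $h$ and $t>\tau''$ the function $f_h$ vanishes a.e. outside $\bigcup_j\mathcal C_j$.

Lemma 2.2, applied to $\psi_1$ and the perturbation $z_h-z$, gives a function $\psi_2$ with

$$\mathcal E\psi_2=f_h,\qquad\psi_2(\tau)=M_h\psi_1(\tau)\in V_4 .$$

Fix $h$ so small that, in addition, $|\psi_2-\psi_1|\le\eta$ and $\psi_2\in G$ at the base points. Then

$$|\psi_2-\psi|\le2\eta\ \text{ on }\overline\Omega\times I,\qquad\operatorname{osc}_{\mathcal C_j}\psi_2\le5\eta .$$

**Conclusion of the proof of (i).** Extend $\psi_2$ continuously to $[0,\tau]$ by

$$\psi_2(t):=\hat\varphi(t)+\frac{(t-t_\sharp)^+}{\tau-t_\sharp}\big(\psi_2(\tau)-\hat\varphi(\tau)\big).\tag{4.5}$$

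By (4.1), the source of the extended function belongs to $L^\infty(0,T;H)$. It vanishes outside the union of the $\mathcal C_j$ and the cylinder $\mathcal C_0:=\Omega\times[t_\sharp,\tau'']$. The latter has the base point $(x_*,t_\sharp)$, at which $\psi_2\in G$.

Apply Theorem 3.4 with $\lambda<\min\{\eta,t_0-\tau''\}$, with $d_j=6\eta$ for $j\ge1$, and with any admissible $d_0$. For $t\ge t_0$, the cylinder $\mathcal C_0$ does not contribute to (3.9). Hence

$$|\varphi_u-\psi|\le(3+12\kappa)\,\eta\quad\text{on }\overline\Omega\times[t_0,T].$$

Letting $\eta\searrow0$ and $t_0\searrow t_*$ proves (i).

**Proof of (ii).** Now $t_*=0$, and we may take $t_\sharp=0$. Choose $t_0$ so small that $|\psi-\varphi_0|\le\eta$ and $|\hat\varphi-\varphi_0|\le\eta$ for $t\le t_0$, and construct $\psi_2$ as above. By (4.5),

$$|\psi_2-\varphi_0|\le5\eta\ \text{ for }t\le t_0,\qquad|\psi_2-\psi|\le6\eta\ \text{ on }\overline Q .$$

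It remains to replace $\mathcal C_0$ by cylinders on which the oscillation is small.

For $y\in\overline\Omega$, choose a neighborhood $O$ of $y$ such that $O\cap\Omega$ is connected and contained in $\{x\in\Omega:|\varphi_0(x)-\varphi_0(y)|<\eta\}$. Let $\omega_y$ be the component of this open set that contains $O\cap\Omega$. Finitely many of the sets $\omega_y$ cover $\Omega$.

The image $\varphi_0(\omega_y)$ is an interval contained in $\overline G$. If it has interior points, it meets $G$. Otherwise $\varphi_0$ is constant on $\omega_y$, so $\omega_y$ is both open and closed in $\Omega$. Then $\omega_y=\Omega$, and the constant lies in $G$ because $P(\varphi_0)\not\equiv0$.

Thus each cylinder $\omega_y\times[0,\tau'']$ has a base point at which $\psi_2\in G$, and the oscillation of $\psi_2$ on it is at most $12\eta$. Theorem 3.4, with $\lambda=\eta$ and all $d_j=13\eta$, yields

$$\|\varphi_u-\psi\|_\infty\le(7+26\kappa)\,\eta .$$

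Since $\eta$ is arbitrary, (ii) follows. ∎

**Corollary 4.6.** *Assume* (H1)–(H3), *$t_*<T$ and $Z\neq\emptyset$. There is $\psi\in C^0([0,T];W)$ with $\psi=\hat\varphi$ on $[0,t_*]$ that has positive distance from $\mathcal R$ in $C^0(\overline Q)$. In particular, the conclusion of Theorem 4.1 fails for every $s\in(3/2,2]$.*

*Proof.* Fix $t_0\in(t_*,T)$. On $[t_0,T]$, let $\psi$ be constant in space and a nonconstant affine function of time with values in $Z$. Let $\psi=\hat\varphi$ on $[0,t_*]$, and interpolate linearly in between. Test functions depending only on time show that (4.2) fails. The assertions follow from Theorem 4.5 (i) and the embedding $H^s(\Omega)\subset C^0(\overline\Omega)$ for $s>3/2$. ∎

**Remark 3.** Let $P$ be given by (1.5), and let $\varphi_0$ take values in $[-1,1]$ without being one of the constants $\pm1$. By Theorem 4.5 (ii), every continuous $\psi:\overline Q\to[-1,1]$ with $\psi(0)=\varphi_0$ is a uniform limit of states. This includes evolutions that reach the healthy state $-1$, stay there for some time, and then develop a new tumor.

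Nevertheless, no control attains the healthy state exactly. Since $P(-1)=0$, the function $w:=\varphi_u+1$ satisfies

$$w_t+A^2w=-A\big(F'(\varphi_u)-F'(-1)\big)+\big(P(\varphi_u)-P(-1)\big)(\sigma-\mu).$$

The right-hand side is bounded in $H$ by $C\|w\|_W$, because $\varphi_u\in L^\infty(0,T;W)$ and $\sigma-\mu\in L^\infty(0,T;H)$. By (BU), $w(t)\equiv0$ at some time would force $\varphi_0\equiv-1$.

## References

[1] S. Agmon, *Lectures on Elliptic Boundary Value Problems*, Van Nostrand, 1965.

[2] C. Bardos, L. Tartar, Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines, *Arch. Rational Mech. Anal.* 50 (1973), 10–25.

[3] C. Castro, E. Zuazua, Unique continuation and control for the heat equation from an oscillating lower dimensional manifold, *SIAM J. Control Optim.* 43 (2005), 1400–1434.

[4] C. Cavaterra, E. Rocca, H. Wu, Long-time dynamics and optimal control of a diffuse interface model for tumor growth, arXiv:1901.07500.

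[5] J. Cheeger, M. Gromov, M. Taylor, Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds, *J. Differential Geom.* 17 (1982), 15–53.

[6] D. Cioranescu, F. Murat, Un terme étrange venu d'ailleurs, in *Nonlinear Partial Differential Equations and Their Applications, Collège de France Seminar*, Vol. II, Pitman, 1982.

[7] P. Colli, G. Gilardi, G. Marinoschi, E. Rocca, Sliding mode control for a phase field system related to tumor growth, arXiv:1706.03564.

[8] P. Colli, G. Gilardi, E. Rocca, J. Sprekels, Optimal distributed control of a diffuse interface model of tumor growth, *Nonlinearity* 30 (2017), 2518–2546; arXiv:1601.04567.

[9] P. Colli, E. Rocca, J. Sprekels, Optimal control of a tumor growth model with hyperbolic relaxation of the chemical potential, arXiv:2603.14960.

[10] P. Colli, A. Signori, J. Sprekels, Optimal control of a phase field system modelling tumor growth with chemotaxis and singular potentials, arXiv:1907.03566.

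[11] S. Frigeri, M. Grasselli, E. Rocca, On a diffuse interface model of tumour growth, *European J. Appl. Math.* 26 (2015), 215–243.

[12] J.-M. Ghidaglia, Some backward uniqueness results, *Nonlinear Anal.* 10 (1986), 777–790.

[13] A. Hawkins-Daarud, K. G. van der Zee, J. T. Oden, Numerical simulation of a thermodynamically consistent four-species tumor growth model, *Int. J. Numer. Methods Biomed. Eng.* 28 (2012), 3–24.

[14] V. Hernández-Santamaría, S. Majumdar, L. de Teresa, Global controllability of the Cahn–Hilliard equation, arXiv:2512.12562.

[15] A. Khapalov, Mobile point controls versus locally distributed ones for the controllability of the semilinear parabolic equation, *SIAM J. Control Optim.* 40 (2001), 231–252.

[16] S. Majumdar, D. Mondal, Small-time global controllability of a class of bilinear fourth-order parabolic equations, arXiv:2512.23339.

[17] M. Rissel, M. Tucsnak, Approximate tracking controllability of systems with quadratic nonlinearities, arXiv:2511.12634.
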